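\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}
\title{Social Teaching with Any Number of Advisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Rhim and Goyal's open-mindedness result for sequential Bayesian
hypothesis testing from two agents to any number of agents. Each agent sees a
Gaussian private signal and all earlier decisions, and only the last decision
counts. Let the advisers share one initial belief and let the last agent hold
another. At every noise level, each pair of beliefs that minimizes the Bayes
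risk makes the advisers open minded and the last agent closed minded, unless
the true prior exactly balances the error costs. In that case the true prior is
the unique optimum. The advisers' agreement cannot be dropped: with two or more
advisers and vanishing noise, the unrestricted optimum sends one adviser's
belief to $0$ and another's to $1$, whatever the true prior.
\end{abstract}

\section{Introduction}
Suppose that a manager must accept or reject a proposal, and that several
colleagues first announce, one after another, which way they would go. Each
speaker has private evidence and has heard the earlier announcements. A speaker
who is nearly certain in advance reveals little of that evidence. The manager
may therefore be better served by colleagues who take the unlikely outcome more
seriously than its probability warrants.

Sequential models of this kind go back to \cite{Ban,BHW}, where bounded signals
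can produce incorrect herds. Unbounded signals lead eventually to the correct
action \cite{SS}. Later work showed that long chains can benefit from agents who
ignore their predecessors \cite{PRSS}, from agents who underestimate them
\cite{ABMPT}, and from a planner who dictates strategies \cite{BHJ}. Smith,
S{\o}rensen, and Tian \cite{SST} proved, under a log-concavity condition, that a
planner maximizing discounted welfare has agents lean against the public belief.
Their planner chooses a rule separately at each history.

Rhim and Goyal \cite{RG} allowed only the \emph{initial} beliefs to be chosen.
For $N=2$ agents with Gaussian signals, their main theorem says that the best
adviser is \emph{open minded}: she overestimates a small prior probability and
underestimates a large one. They observed numerically that this persists for
$N=3$ and that the last agent is biased the other way, or \emph{closed minded}.
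Seo \emph{et al.} \cite{SRRGV} allowed unequal noise levels, but their analysis
of optimal beliefs is again for two agents. Advisers who do not hear each other
are studied in \cite{SRV}.

This paper treats every $N$. The difficulty is that one initial belief moves the
thresholds at exponentially many histories. It makes an adviser more moderate at
some of them and more extreme at others, so the effects have opposite signs. We
determine the sign of their sum by finding a cone of functions that is preserved
when an adviser is added to the chain. The results are as follows.
\begin{itemize}
\item If the advisers' common belief and the last agent's belief are optimized
jointly, the former is open minded and the latter is closed minded, for every
$N\ge2$ and every noise level (Theorem~\ref{thm:main}). For $N=2$ this is
exactly the optimization problem of \cite{RG}.
\item The optimal belief lies strictly between the true prior and the point that
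balances the costs in three other $N$-agent problems: the last agent knows the
true prior and the advisers' belief; all agents share one belief; or only the
first agent departs from the true prior (Theorems~\ref{thm:two}
and~\ref{thm:alexis}).
\item Starting from correct beliefs, each individual adviser lowers the risk by
becoming slightly open minded (Theorem~\ref{thm:each}).
\item If the advisers may disagree, open-mindedness fails at low noise for every
$N\ge3$ and every true prior (Theorem~\ref{thm:low}). Thus $N=2$ is the only
case in which the unrestricted optimum is always open minded.
\end{itemize}

Section~\ref{sec:back} recalls the two-agent theorem, and
Section~\ref{sec:prob} sets up the model. Section~\ref{sec:update} constructs
the cone, which is applied in Section~\ref{sec:opt}. Section~\ref{sec:low}
treats the low-noise limit, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}
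Let $p_0$ be the probability of the null hypothesis, let $c_{10},c_{01}>0$ be
the costs of a false alarm and of a missed detection, and put
$\bar p=c_{01}/(c_{10}+c_{01})$. The theorem of \cite{RG} states that the first
of two agents has optimal belief $q_1^*\in(p_0,\bar p)$ when $p_0<\bar p$, with
the mirror statement for $p_0>\bar p$ and with $q_1^*=p_0$ at $p_0=\bar p$.

Its proof assumes a conjectured integral inequality, which follows from the
monotonicity of the belief update proved later in \cite[Cor.~1]{SRRGV}. It also
takes a stationary point at $p_0=\bar p$ to be the global minimizer, and takes
the minimizers to be monotone in $p_0$. We use neither of these two steps.

The theorem contains two inequalities. The first, $q_1^*>p_0$, is
open-mindedness, and Theorem~\ref{thm:main} extends it to all $N$. The second,
$q_1^*<\bar p$, says that the correction does not overshoot. We prove it at all
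noise levels in the settings of Theorems~\ref{thm:two} and~\ref{thm:alexis}. In
the joint problem of Theorem~\ref{thm:main} we prove it only for sufficiently
low noise.

\section{Problem Description}\label{sec:prob}
The state $H\in\{0,1\}$ equals $0$ with probability $p_0\in(0,1)$. Agent $n$
observes all earlier decisions and $Y_n=h_1H+Z_n$, where $h_1>0$ and the $Z_n$
are iid $\mathcal N(0,\sigma^2)$, independent of $H$. She believes that the
prior is $q_n$ and that all other agents believe the same, and she minimizes her
perceived Bayes risk. Following \cite{RG}, we call the first agent Alexis and the
last Norah. Agents $1,\dots,N-1$ are the \emph{advisers}.

We represent a belief $q$ by its \emph{score}
\[
 \ell(q)=\log\frac{c_{01}(1-q)}{c_{10}q},
\]
which decreases in $q$ and vanishes at $\bar p$. Write $x=\ell(p_0)$,
$x_n=\ell(q_n)$, and $\bx=(x_1,\dots,x_N)$. Let $\alpha$ and $\beta$ be Norah's
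probabilities of false alarm and missed detection. Up to a positive factor that
does not depend on $\bx$, her Bayes risk is
\begin{equation}\label{eq:risk}
 R_N(x;\bx)=e^{-x/2}\alpha(\bx)+e^{x/2}\beta(\bx).
\end{equation}
Exchanging the hypotheses gives $\beta(\bx)=\alpha(-\bx)$ and
$R_N(-x;-\bx)=R_N(x;\bx)$.

Put $d=h_1/\sigma$, and let $\phi$ and $\Phi$ be the standard normal density and
distribution function. An agent whose updated score is $s$ decides $1$ when $s$
plus her private log-likelihood ratio is positive. Under $H=0$ and $H=1$ this
has probability
\[
 F_0(s)=\Phi(s/d-d/2),\qquad F_1(s)=\Phi(s/d+d/2),
\]
respectively. We have $1-F_0(s)=F_1(-s)$ and
\begin{equation}\label{eq:g}
 F_0'(s)=e^{s/2}g(s),\quad F_1'(s)=e^{-s/2}g(s),\qquad
 g(s)=d^{-1}e^{-d^2/8}\phi(s/d).
\end{equation}
We abbreviate $\ch(s)=\cosh(s/2)$ and $\sh(s)=\sinh(s/2)$. The even and odd
parts of a function $f$ are $f^e$ and $f^o$.

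\section{Prior Belief Update and Decision Making}\label{sec:update}

\subsection{Observing One Decision}
A score $s$ is updated to $T(s)$ after a decision $1$ and to $-T(-s)$ after a
decision $0$, where
\[
 T(s)=s+\log\frac{F_1(s)}{F_0(s)}.
\]
Let $T_\bh$ be the composition of these updates along a history $\bh$, so that
agent $n$ acts on the score $T_\bh(x_n)$. With $w=\sqrt{F_0F_1}$,
\begin{equation}\label{eq:w}
 e^{-s/2}F_0(s)=w(s)e^{-T(s)/2},\qquad e^{s/2}F_1(s)=w(s)e^{T(s)/2}.
\end{equation}
We use Sampford's inequalities \cite{Sam}: the function
$\eta(r)=\phi(r)/\Phi(-r)$ satisfies $0<\eta'<1$ and $\eta''>0$ on $\mathbb R$.
Their use to show that $T$ increases is due to \cite{SRRGV}.

\begin{lemma}\label{lem:T}
On $\mathbb R$ we have $T>0$, $0<T'<1$, and $T''>0$. Moreover,
\[
 \omega(s)=\frac{w(s)\,T'(s)\,g(T(s))}{g(s)}
\]
is positive and increasing.
\end{lemma}
\begin{IEEEproof}
Let $m(r)=\Phi(r)/\phi(r)=\int_0^\infty e^{rt-t^2/2}\,dt$ and
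$\theta=(\log m)'$. Then $\theta>0$. Since $\theta(r)=r+\eta(-r)$, also
$0<\theta'<1$ and $\theta''>0$. Put $r_\pm=s/d\pm d/2$. From
$\phi(r_+)/\phi(r_-)=e^{-s}$ we get
\begin{equation}\label{eq:Tm}
 T(s)=\log\frac{m(r_+)}{m(r_-)}=\int_{r_-}^{r_+}\theta(r)\,dr,
\end{equation}
which gives the assertions about $T$. Next, $w/g=d\sqrt{m(r_+)m(r_-)}$. The
trapezoidal rule overestimates the integral of a convex function, so
\[
 \Big(\log\frac wg\Big)'=\frac{\theta(r_+)+\theta(r_-)}{2d}\ge\frac{T}{d^2}.
\]
Hence $(\log\omega)'\ge T(1-T')/d^2+T''/T'>0$.
\end{IEEEproof}

The maps $T,F_0,F_1$ extend continuously to $[-\infty,\infty]$. We use these
extensions to admit the beliefs $0$ and $1$. The risk is then continuous on a
compact set, so minimizers exist.

\subsection{Observing a Chain of Advisers}
Let $k\ge0$ advisers share the initial score $y$. They interpret each other
correctly, so $T_\bh(y)-y$ is the true log-likelihood ratio of their history
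$\bh$. Let a final agent act on the score $T_\bh(y)-\delta$, for a fixed offset
$\delta$, and let $\alpha_k(y;\delta)$ and $\beta_k(y;\delta)$ be her error
probabilities. We often suppress $\delta$, and we write
\[
 v=T(y),\qquad u=T(-y).
\]
Both are positive; $v$ increases with $y$ and $u$ decreases. We have
$\alpha_0(y)=F_0(y-\delta)$ and $\beta_0(y)=1-F_1(y-\delta)$. Conditioning on the
first decision gives
\begin{equation}\label{eq:rec}
\begin{aligned}
 \alpha_{k+1}(y)&=F_0(y)\alpha_k(v)+F_1(-y)\alpha_k(-u),\\
 \beta_{k+1}(y)&=F_1(y)\beta_k(v)+F_0(-y)\beta_k(-u).
\end{aligned}
\end{equation}
Define the normalized derivatives
\begin{equation}\label{eq:AB}
 A_k(y)=\frac{e^{(\delta-y)/2}\,\partial_y\alpha_k}{g(y)},\qquad
 B_k(y)=-\frac{e^{(y-\delta)/2}\,\partial_y\beta_k}{g(y)},
\end{equation}
their difference $D_k=A_k-B_k$ and sum $S_k=A_k+B_k$, and the operators
\[
 \cM f(y)=\omega(y)f(v)+\omega(-y)f(-u),\qquad
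 \cI f(y)=\int_{-u}^{v}f(s)g(s)\,ds .
\]
Differentiating \eqref{eq:rec} and using \eqref{eq:g} and \eqref{eq:w}, we obtain
\[
 A_{k+1}=\cM A_k+\cI(e^{s/2}A_k),\qquad B_{k+1}=\cM B_k+\cI(e^{-s/2}B_k),
\]
with $A_0(y)=B_0(y)=\exp((\delta y-\delta^2/2)/d^2)$. In particular
$A_k,B_k>0$, and
\begin{equation}\label{eq:DS}
\begin{aligned}
 D_{k+1}&=\cM D_k+\cI(\ch\cdot D_k+\sh\cdot S_k),\\
 S_{k+1}&=\cM S_k+\cI(\ch\cdot S_k+\sh\cdot D_k).
\end{aligned}
\end{equation}
If $\delta=0$, symmetry gives $B_k(y)=A_k(-y)$, so $D_k$ is odd and $S_k$ is
even.

\begin{lemma}\label{lem:cone}
If $k\ge1$, $y\ge0$, $\delta\ge0$, and $(y,\delta)\ne(0,0)$, then
$D_k(y;\delta)>0$.
\end{lemma}
\begin{IEEEproof}
Consider two cones of continuous functions on $\mathbb R$:
\[
 \cP=\{f: f^e\ge0,\ f^o\ge0\text{ on }[0,\infty)\},\qquad
 \cC=\{f: f^e\ge0,\ f^o\text{ nondecreasing}\}.
\]
Then $\cC\subset\cP$. The cone $\cP$ contains $\ch$ and $\sh$ and is closed
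under sums and products.

First, $\cI$ maps $\cP$ into $\cC$. Changing the sign of $y$ exchanges $u$ and
$v$, so
\begin{equation}\label{eq:I}
 (\cI f)^e(y)=\int_{-u}^v f^eg,\qquad (\cI f)^o(y)=\int_u^v f^og .
\end{equation}
The first integral is nonnegative. The second is nondecreasing in $y$, because
$f^og\ge0$ on $(0,\infty)$, $v$ increases, and $u$ decreases.

Second, $\cM$ maps $\cC$ into $\cC$. Indeed,
\begin{equation}\label{eq:M}
\begin{aligned}
 (\cM f)^e(y)&=\omega(y)f^e(T(y))+\omega(-y)f^e(T(-y)),\\
 (\cM f)^o(y)&=\omega(y)f^o(T(y))-\omega(-y)f^o(T(-y)).
\end{aligned}
\end{equation}
The first line is nonnegative. By Lemma~\ref{lem:T}, both $\omega$ and
$f^o\circ T$ are nonnegative and nondecreasing on all of $\mathbb R$. Hence the
second line is nondecreasing.

For $\delta\ge0$, both $D_0=0$ and $S_0$ belong to $\cC$. By \eqref{eq:DS} and
induction, $D_k,S_k\in\cC$ for every $k$.

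It remains to prove strict positivity. Members of $\cC$ are nonnegative on
$[0,\infty)$. Thus, for $y>0$,
\[
 D_k(y)\ge\cI(\sh\cdot S_{k-1})(y)\ge\int_u^v\sh\cdot S_{k-1}^e\,g>0.
\]
If $\delta>0$, then $D_1^e(y)=\int_{-u}^v\sh\cdot S_0^o\,g>0$ for all $y$. Also
$D_{k+1}^e(y)\ge\omega(y)D_k^e(v)$. Therefore $D_k(0)=D_k^e(0)>0$ for all
$k\ge1$.
\end{IEEEproof}

\section{Optimal Initial Belief}\label{sec:opt}
Fix $N\ge2$, put $k=N-1$, and let the advisers share the score $y$. We compare
Norah with two benchmarks.

An \emph{informed} Norah knows both $x$ and $y$. She acts on the true posterior
score $T_\bh(y)+x-y$, which is the offset $\delta=y-x$. Her risk $V(x,y)$ is the
least achievable by any rule with these advisers. In particular, the derivative
of $e^{-x/2}\alpha_k+e^{x/2}\beta_k$ in $\delta$ vanishes at $\delta=y-x$. The
chain rule and \eqref{eq:AB} then give
\begin{equation}\label{eq:V}
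 \partial_yV(x,y)=g(y)\,D_k(y;y-x).
\end{equation}
A \emph{like-minded} Norah shares the score $y$, which is the offset $\delta=0$.
Her risk $\widetilde V(x,y)=R_N(x;y,\dots,y)$ satisfies
\begin{equation}\label{eq:Vt}
 \partial_y\widetilde V(x,y)
 =g(y)\big[e^{(y-x)/2}A_k(y;0)-e^{(x-y)/2}B_k(y;0)\big].
\end{equation}
Note that $V(x,x)=\widetilde V(x,x)$. Lemma~\ref{lem:cone}, the equality
$A_k(0;0)=B_k(0;0)>0$, and symmetry show that for $(x,y)\neq(0,0)$,
\begin{equation}\label{eq:sign}
 \partial_yV\text{ and }\partial_y\widetilde V\text{ are }
 \begin{cases}
 \text{positive}&\text{if }y\ge\max(0,x),\\
 \text{negative}&\text{if }y\le\min(0,x).
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\sigma>0$. Let $(q^*,q_N^*)\in[0,1]^2$ be any minimizer of
Norah's Bayes risk over the profiles $(q,\dots,q,q_N)$.
\begin{itemize}
\item If $p_0<\bar p$, then $q_N^*<p_0<q^*$.
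\item If $p_0=\bar p$, then $q_N^*=p_0=q^*$.
\item If $p_0>\bar p$, then $q^*<p_0<q_N^*$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Write $R(y,z)=R_N(x;y,\dots,y,z)$, and let $(y^*,z^*)$ be the scores of a
minimizer. By symmetry we may assume $x\ge0$. We have $R(y,z)\ge V(x,y)$ and
$R(x,x)=V(x,x)$.

If $y=\pm\infty$, the advisers' decisions are constant. The risk is then at
least the Bayes risk of a single signal, which is at least
$V(x,x+1)>V(x,x)$. Hence $y^*$ is finite.

Given a history with true posterior score $\pi$, the conditional risk of acting
on the score $s$ is proportional to $e^{-\pi/2}F_0(s)+e^{\pi/2}(1-F_1(s))$. Its
derivative in $s$ is
\begin{equation}\label{eq:cond}
 2g(s)\sh(s-\pi).
\end{equation}

Suppose $x=0$. By \eqref{eq:sign}, $V(0,y)>V(0,0)$ for $y\ne0$, so $y^*=0$. The
true posterior score is then $T_\bh(0)$, and \eqref{eq:cond} forces $z^*=0$.

Suppose $x>0$. Since $\partial_y\widetilde V(x,x)>0$, the minimum of $R$ is
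strictly smaller than $V(x,x)$. For $y\ge x$, however, \eqref{eq:sign} gives
$R(y,z)\ge V(x,y)\ge V(x,x)$. Thus $y^*<x$. Because $0<T_\bh'<1$, for every
$z\le x$ and every history of the advisers,
\[
 T_\bh(z)\le T_\bh(x)<T_\bh(y^*)+x-y^* .
\]
The right side is the true posterior score. By \eqref{eq:cond},
$\partial_zR(y^*,z)<0$ on $(-\infty,x]$, so $z^*>x$. Since $\ell$ is decreasing,
$y^*<x<z^*$ means $q_N^*<p_0<q^*$.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
Let $N\ge2$ and $\sigma>0$, and let Norah be either informed or like-minded.
Every optimal common belief of the advisers lies strictly between $p_0$ and
$\bar p$ if $p_0\neq\bar p$, and equals $p_0$ if $p_0=\bar p$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:sign}, all minimizers of $V(x,\cdot)$ and of
$\widetilde V(x,\cdot)$ lie strictly between $0$ and $x$ if $x\ne0$, and equal
$0$ if $x=0$.
\end{IEEEproof}

The same operators show that each adviser separately contributes to the
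improvement.

\begin{theorem}\label{thm:each}
Let $p_0\ne\bar p$ and $1\le n<N$. If all agents hold the true prior, a
sufficiently small move of $q_n$ alone toward $\bar p$ strictly lowers Norah's
Bayes risk.
\end{theorem}
\begin{IEEEproof}
Let $G_{n,N}(x)$ be $\partial R_N/\partial x_n$ at $\bx=(x,\dots,x)$, divided by
$g(x)$. We show that it has the sign of $x$. Take $\delta=0$. The score $x_1$
enters only through the probabilities of Alexis's decision, so \eqref{eq:g} and
\eqref{eq:AB} give
\[
 G_{1,N}=\cI(\ch\cdot D_{N-2}+\sh\cdot S_{N-2}).
\]
The argument of $\cI$ is odd, and it is positive on $(0,\infty)$ by
Lemma~\ref{lem:cone}. By \eqref{eq:I}, $G_{1,N}$ is odd and strictly increasing.
When $x_1=x$, conditioning on Alexis's decision and using \eqref{eq:w} gives
\begin{align*}
 R_N(x;\bx)={}&w(x)\,R_{N-1}\big(T(x);T(x_2),\dots,T(x_N)\big)\\
 &+w(-x)\,R_{N-1}\big(-T(-x);-T(-x_2),\dots,-T(-x_N)\big).
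\end{align*}
Hence $G_{n,N}=\cM G_{n-1,N-1}$ for $n\ge2$. By \eqref{eq:M}, $\cM$ preserves
the class of odd, strictly increasing functions.
\end{IEEEproof}

For Alexis this local statement has a global version, which is proved in the
appendix.

\section{Example: The Low-Noise Limit}\label{sec:low}
We now compute the optimum of Theorem~\ref{thm:main} as $\sigma\to0$ and compare
it with the unrestricted optimum. Define
\[
 t_1=0,\qquad t_{n+1}=\tfrac12\big(\tfrac12+t_n\big)^2,\qquad
 \kappa_0=1,\qquad \kappa_n=\prod_{j=1}^n\big(\tfrac12+t_j\big).
\]
The sequence $t_n$ is strictly increasing and stays below $1/2$.

\begin{theorem}\label{thm:low}
Fix $N\ge2$, $p_0$, and the costs, and let $\sigma\to0$.
\begin{enumerate}
\item[(a)] The minimizers in Theorem~\ref{thm:main} satisfy
\[
 \ell(q^*)\to\frac{2t_N}{(1+2t_N)(1-\kappa_{N-1})}\,\ell(p_0),\qquad
 \ell(q_N^*)\to\frac{\ell(p_0)}{2\kappa_N}.
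\]
In particular, if $p_0\neq\bar p$, then $q^*$ lies strictly between $p_0$ and
$\bar p$ for small $\sigma$.
\item[(b)] If $N\ge3$, the minimizers over all of $[0,1]^N$ satisfy
\[
 \min_{n<N}q_n^*\to0,\qquad \max_{n<N}q_n^*\to1,\qquad
 \ell(q_N^*)\to\frac{\ell(p_0)}{2\kappa_N}.
\]
The ratio of their risk to the minimum risk in (a) tends to $\frac12-t_N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $a(\xi)=\frac12(\frac12-\xi)^2$ and $b(\xi)=a(-\xi)=\xi+a(\xi)$. Then $b$ is
an increasing map of $(-\frac12,\frac12)$ into $(0,\frac12)$, and
$t_{n+1}=b(t_n)$. We use $\Phi(-r)\sim\phi(r)/r$ as $r\to\infty$. It shows that
as $d\to\infty$, uniformly for $\xi$ in compact subsets of
$(-\frac12,\frac12)$, the following hold at $s=d^2\xi$:
\begin{equation}\label{eq:asy}
 \frac{\log F_0}{d^2}\to-a(\xi),\quad (\log F_0)'\to\tfrac12-\xi,\quad
 F_1\to1,\quad \frac{T}{d^2}\to b(\xi),\quad T'\to\tfrac12+\xi.
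\end{equation}
Let $T^j$ denote the $j$th iterate of $T$. Put $\tau_n=T^{n-1}(0)$ and
$\varepsilon=F_0(-\tau_N)$. We say that a probability has \emph{exponent} $E$ if
it equals $e^{-d^2(E+o(1))}$. Since $\tau_n/d^2\to t_n$, the exponent of
$\varepsilon$ is $t_{N+1}=\sum_{n\le N}a(t_n)$.

\emph{Step 1: Two decision sequences dominate.}
Suppose that $\bx/d^2$ converges to a point of $(-\frac12,\frac12)^N$. By
\eqref{eq:asy}, the probability of each decision sequence has an exponent that
is continuous in that point.

Take the point to be the origin. Along a given sequence, let $\pi_n$ be the limit
of agent $n$'s updated score divided by $d^2$. Let $E_n^h$ be the exponent of the
first $n-1$ decisions under $H=h$, so that $E_n^0-E_n^1=\pi_n$. A decision $1$
adds $a(\pi_n)$ to $E^0$ and makes $E^0$ the larger exponent. A decision $0$ adds
$a(-\pi_n)$ to $E^1$ and makes $E^1$ the larger. Since
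$a(-\xi)=\xi+a(\xi)$, in either case $\max(E^0,E^1)$ grows by $a(|\pi_n|)$.

A sequence ending in $1$ therefore has exponent $\sum_{n\le N}a(|\pi_n|)$ under
$H=0$. Now $|\pi_{n+1}|$ equals $b(|\pi_n|)$, except that it equals the smaller
number $b(-|\pi_n|)$ when decision $n$ differs from decision $n-1$. Thus
$|\pi_n|\le t_n$, with equality for all $n\le N$ only if the advisers are
unanimous. Apart from $1\cdots11$ and $0\cdots01$, every false-alarm sequence
thus has exponent greater than $t_{N+1}$. By continuity, uniformly for $\bx/d^2$
in a fixed neighborhood of the origin,
\begin{equation}\label{eq:dom}
 \alpha(\bx)=P_{\rm all}(\bx)+P_{\rm last}(\bx)+o(\varepsilon),
\end{equation}
where the probabilities of those two sequences are
\[
 P_{\rm all}(\bx)=\prod_{n\le N}F_0\big(T^{n-1}(x_n)\big),\qquad
 P_{\rm last}(\bx)=F_0\big(-T^{N-1}(-x_N)\big)
 \prod_{n<N}F_1\big(T^{n-1}(-x_n)\big).
\]

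\emph{Step 2: Bounded scores.}
The definition of $T$ gives
$P_{\rm all}(\mathbf 0)=e^{-\tau_N}F_0(\tau_N)\prod_{n<N}F_1(\tau_n)$. Since
$F_0'(s)=e^sF_0'(-s)$,
\[
 \frac{P_{\rm all}(\mathbf 0)}{\varepsilon}\sim
 \frac{(\log F_0)'(-\tau_N)}{(\log F_0)'(\tau_N)}
 \to\gamma:=\frac{1/2+t_N}{1/2-t_N}.
\]
For bounded $s$, \eqref{eq:asy} gives
$T^{n-1}(s)=\tau_n+\kappa_{n-1}s+o(1)$. Put
$L(\bx)=\sum_{n\le N}(\kappa_{n-1}-\kappa_n)x_n$. Uniformly for bounded $\bx$, we
obtain
\begin{equation}\label{eq:lim}
 \frac{P_{\rm all}(\bx)}{\varepsilon}\to\gamma e^{L(\bx)},\qquad
 \frac{F_0(-T^{N-1}(-x_N))}{\varepsilon}\to e^{\kappa_Nx_N}.
\end{equation}
Together with \eqref{eq:dom} and $\beta(\bx)=\alpha(-\bx)$, this yields
\begin{equation}\label{eq:cosh}
 \frac{R_N(x;\bx)}{2\varepsilon}\to
 \cosh\Big(\kappa_Nx_N-\frac x2\Big)+\gamma\cosh\Big(L(\bx)-\frac x2\Big).
\end{equation}

\emph{Step 3: Profiles with risk $O(\varepsilon)$.}
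These include the minimizers in both parts. For $n\ge2$ and any $s$ we have
$T^{n-1}(s)\ge\tau_{n-1}\ge0$. Hence
$P_{\rm all}\ge F_0(x_1)\prod_{n<N}F_0(\tau_n)$. The product has exponent
$t_N<t_{N+1}$, so $F_0(x_1)\to0$, that is, $F_1(-x_1)\to1$. The other advisers'
factors in $P_{\rm last}$ are at least $F_1(0)\to1$. Therefore
\begin{equation}\label{eq:last}
 P_{\rm last}(\bx)\sim F_0\big(-T^{N-1}(-x_N)\big),
\end{equation}
and the same holds for $-\bx$. The right side increases in $x_N$, so
\eqref{eq:lim} shows that $x_N$ stays bounded.

\emph{Step 4: Part (a).}
The probability $P_{\rm all}$ increases in every score, and
$P_{\rm all}(\pm\bx)=O(\varepsilon)$. By \eqref{eq:lim}, the advisers' common
score $y$ also stays bounded. The minimizers thus converge to the unique
minimizer of the limit \eqref{eq:cosh}, which solves
\[
 \kappa_Nx_N=x/2,\qquad (1-\kappa_{N-1})y+(\kappa_{N-1}-\kappa_N)x_N=x/2.
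\]
This gives the stated limits. The coefficient of $\ell(p_0)$ in the first limit
lies in $(0,1)$ because $0<t_N<\frac12$ and $\kappa_{N-1}\le\frac12$. The minimum
risk is asymptotic to $2\varepsilon(1+\gamma)$.

\emph{Step 5: Part (b).}
Fix a small $\nu>0$ and put $\zeta=3\nu/8-\nu^3/2$. Direct expansion gives
\[
 a(b(\nu))=\frac9{128}-\frac{3\nu}{16}-\frac{\nu^2}{16}+\frac{\nu^3}4
 +\frac{\nu^4}8,
\]
and hence, for either choice of sign,
\begin{equation}\label{eq:gain}
 a(\mp\zeta)+a(b(\pm\nu))=a(t_1)+a(t_2)+\frac{\nu^2(1-4\nu^2)^2}{128}.
\end{equation}
Since $N\ge3$, we may choose $x_1=-d^2\zeta$, $x_2=d^2\nu$,
$x_N=x/(2\kappa_N)$, and all other scores zero. By \eqref{eq:gain}, both
$P_{\rm all}(\bx)$ and $P_{\rm all}(-\bx)$ are $o(\varepsilon)$. The advisers'
factors in $P_{\rm last}(\pm\bx)$ tend to $1$ by \eqref{eq:asy}. So
\eqref{eq:dom} and \eqref{eq:lim} give $R_N/(2\varepsilon)\to1$ for this profile.

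For a minimizer, \eqref{eq:lim} and \eqref{eq:last} give
\[
 \frac{R_N}{2\varepsilon}\ge\cosh\Big(\kappa_Nx_N-\frac x2\Big)
 +\frac{e^{-x/2}P_{\rm all}(\bx)+e^{x/2}P_{\rm all}(-\bx)}{2\varepsilon}+o(1).
\]
Comparing the two bounds, we find that $R_N\sim2\varepsilon$,
$x_N\to x/(2\kappa_N)$, and $P_{\rm all}(\pm\bx)=o(\varepsilon)$. If
$\min_{n<N}x_n$ were bounded below along a subsequence, monotonicity and
\eqref{eq:lim} would keep $P_{\rm all}(\bx)/\varepsilon$ away from zero. Thus
$\min_{n<N}x_n\to-\infty$, and likewise $\max_{n<N}x_n\to\infty$. Finally, the
ratio of the two minimum risks tends to $1/(1+\gamma)=\frac12-t_N$.
\end{IEEEproof}

For $N=2$, the optimal scores tend to $\frac25x$ and $\frac85x$. For $N=3$,
disagreement between the advisers multiplies the minimum risk by $39/128$ in the
limit. The gain in \eqref{eq:gain} is very small, so the argument needs very low
noise. It does not conflict with the computations at $\sigma=1$ in \cite{RG}.

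\section{Conclusion}\label{sec:conc}
Advisers who hold a common belief should be open minded, however many they are
and however noisy their Gaussian signals, and the last agent should compensate by
being closed minded. Two or more advisers with accurate signals can do still
better by holding opposite extreme beliefs, which make a unanimous mistake less
likely under both hypotheses. We have not determined the noise level at which
this begins, or whether the optimum of Theorem~\ref{thm:main} can cross $\bar p$
outside the low-noise regime.

\appendix[Alexis's Optimal Prior Belief for Any Number of Followers]
Throughout the appendix, $\delta=0$.

\begin{lemma}\label{lem:second}
For $k\ge0$ and any real numbers $0<u<v$,
\[
 \alpha_k(v)-\alpha_k(-u)\le e^{v-u}\big[\alpha_k(u)-\alpha_k(-v)\big].
\]
\end{lemma}
\begin{IEEEproof}
For a smooth function $f$, define
\[
 \Lambda f=\frac{f/4-f''}{g},\qquad U_f=\ch\cdot f-2\sh\cdot f',\qquad
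 W_f=\sh\cdot f-2\ch\cdot f'.
\]
Then $\Lambda$ preserves parity, $U_f'=2\sh\cdot g\,\Lambda f$, and
$W_f'=2\ch\cdot g\,\Lambda f$. Suppose that $\Lambda f\ge0$ on $(0,\infty)$. On
that half-line $U_f$ is then nondecreasing; moreover $W_f\ge0$ if $f$ is even,
and $U_f\ge0$ if $f$ is odd, since these functions then vanish at $0$.

Let $Jf=w\cdot(f\circ T)$. We claim that
\begin{equation}\label{eq:J}
 \Lambda Jf(y)=\omega(y)T'(y)\,\Lambda f(T(y))+\frac{y}{d^2}U_f(T(y))
 +\frac12W_f(T(y)).
\end{equation}
Both sides are linear in the values of $f,f',f''$ at $T(y)$, with the same
coefficient of $f''$. So it suffices to check $f(s)=e^{\pm s/2}$. By
\eqref{eq:w}, $Jf$ is then $e^{y/2}F_1$ or $e^{-y/2}F_0$, and both sides equal
$y/d^2\mp\frac12$.

Put $f_k(s)=e^{-s/2}\alpha_k(s)$. By \eqref{eq:w} and \eqref{eq:rec},
\[
 f_{k+1}^e(y)=Jf_k^e(y)+Jf_k^e(-y),\qquad f_{k+1}^o(y)=Jf_k^o(y)-Jf_k^o(-y).
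\]
We prove by induction that $\Lambda f_k$ lies in the cone $\cC$ from the proof of
Lemma~\ref{lem:cone}. This holds for $\Lambda f_0(s)=\frac12+s/d^2$.

For $f=f_k^e$, the first and third terms of \eqref{eq:J} are nonnegative. The
middle terms at $y$ and $-y$ add up to
$d^{-2}y\,[U_f(T(y))-U_f(T(-y))]\ge0$. Hence $\Lambda f_{k+1}^e\ge0$.

For $f=f_k^o$, the first term of \eqref{eq:J} is nondecreasing by
Lemma~\ref{lem:T}. Writing $T=T(y)$ and $r_\pm=y/d\pm d/2$, the sum of the other
two has derivative
\[
 \frac{U_f(T)}{d^2}+T'(y)\,g(T)\,\Lambda f(T)\,
 \frac{r_+e^{T/2}-r_-e^{-T/2}}{d}.
\]
By \eqref{eq:Tm}, the last fraction has the sign of $r_+m(r_+)-r_-m(r_-)$. This
is positive, because $rm(r)=m'(r)-1$ and $m''>0$. Thus $\Lambda Jf_k^o$ is
nondecreasing, and so is $\Lambda f_{k+1}^o$. The induction is complete.

Now $(f/\ch)'=-W_f/(2\ch^2)$ and $(f/\sh)'=-U_f/(2\sh^2)$. Hence $f_k^e/\ch$ and
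$f_k^o/\sh$ are nonincreasing on $(0,\infty)$, and
\[
 \ch(u)f_k^e(v)+\sh(u)f_k^o(v)\le\ch(v)f_k^e(u)+\sh(v)f_k^o(u).
\]
Substituting $f_k(s)=e^{-s/2}\alpha_k(s)$ gives the stated inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:alexis}
Let $N\ge2$ and $\sigma>0$, and let agents $2,\dots,N$ share a finite score $z$.
Alexis's optimal score is unique and equals $x-M_N(z)$, where $M_N$ is odd and
$0<M_N(z)<z$ for $z>0$. In particular, when the other agents hold the true prior:
\begin{itemize}
\item If $p_0<\bar p$, then $p_0<q_1^*<\bar p$.
\item If $p_0=\bar p$, then $q_1^*=p_0$.
\item If $p_0>\bar p$, then $\bar p<q_1^*<p_0$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $k=N-2$, $v=T(z)$, $u=T(-z)$, and
\[
 \Pi_0=\alpha_k(v)-\alpha_k(-u),\qquad
 \Pi_1=\beta_k(-u)-\beta_k(v)=\alpha_k(u)-\alpha_k(-v).
\]
Both are positive, since $A_k>0$. Conditioning on Alexis's decision gives
\[
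 \frac{\partial R_N}{\partial x_1}
 =g(x_1)\big[e^{(x_1-x)/2}\Pi_0-e^{(x-x_1)/2}\Pi_1\big].
\]
The unique minimizer is therefore $x-M_N(z)$, where $M_N(z)=\log(\Pi_0/\Pi_1)$
is odd in $z$.

Let $z>0$. In the notation of the proof of Theorem~\ref{thm:each},
$\Pi_0-\Pi_1=G_{1,N}(z)>0$, so $M_N(z)>0$. Put
$\psi(r)=\Phi(r)\Phi(-r)/\phi(r)$. By Lemma~\ref{lem:second} and the definition
of $T$,
\[
 M_N(z)\le v-u=z+\log\frac{\psi(z/d+d/2)}{\psi(z/d-d/2)}.
\]
The derivative of the standard bivariate normal distribution function in its
correlation is its density \cite{Pla}. Integrating this identity at $(r,r)$ from
correlation $0$ to $1$ gives
\[
 \Phi(r)\Phi(-r)=\frac1{2\pi}\int_0^1\frac{e^{-r^2/(1+\rho)}}{\sqrt{1-\rho^2}}
 \,d\rho .
\]
Since $1/(1+\rho)>\frac12$ for $0\le\rho<1$, the function $\psi$ strictly
decreases in $|r|$. Hence $M_N(z)<z$. Taking $z=x$ gives the three cases.
\end{IEEEproof}

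\begin{thebibliography}{12}
\bibitem{Ban} A.~V. Banerjee, ``A simple model of herd behavior,''
\emph{Quart. J. Econ.}, vol.~107, pp.~797--817, 1992.
\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads,
fashion, custom, and cultural change as informational cascades,''
\emph{J. Polit. Econ.}, vol.~100, pp.~992--1026, 1992.
\bibitem{SS} L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of
observational learning,'' \emph{Econometrica}, vol.~68, pp.~371--398, 2000.
\bibitem{PRSS} Y.~Peres, M.~Z. R\'acz, A.~Sly, and I.~Stuhl, ``How fragile are
information cascades?'' arXiv:1711.04024.
\bibitem{ABMPT} I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee, and
O.~Tamuz, ``The hazards and benefits of condescension in social learning,''
arXiv:2301.11237.
\bibitem{BHJ} F.~Brandl, W.~Huang, and A.~Jain, ``On the inefficiency of social
learning,'' arXiv:2602.08812.
\bibitem{SST} L.~Smith, P.~N. S{\o}rensen, and J.~Tian, ``Informational herding,
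optimal experimentation, and contrarianism,'' \emph{Rev. Econ. Stud.}, vol.~88,
pp.~2527--2554, 2021.
\bibitem{RG} J.~B. Rhim and V.~K. Goyal, ``Social teaching: Being informative
vs.\ being right in sequential decision making,'' arXiv:1212.6592.
\bibitem{SRRGV} D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K. Goyal, and L.~R.
Varshney, ``Beliefs in decision-making cascades,'' arXiv:1812.04419.
\bibitem{SRV} D.~Seo, R.~K. Raman, and L.~R. Varshney, ``Decision making in star
networks with incorrect beliefs,'' arXiv:1912.12284.
\bibitem{Sam} M.~R. Sampford, ``Some inequalities on Mill's ratio and related
functions,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~130--132, 1953.
\bibitem{Pla} R.~L. Plackett, ``A reduction formula for normal multivariate
integrals,'' \emph{Biometrika}, vol.~41, pp.~351--360, 1954.
\end{thebibliography}
\end{document}
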